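# Learning Dependence from Marginals Alone: A Cramér–Wold Theorem with Unknown Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

Multivariate implicit generative models are often trained by applying a one-dimensional (1D) loss to each output separately. Such a loss sees only the marginals, which in general say nothing about dependence. We show that they determine it when the outputs are affine functions of $r$ hidden variables, and we find the exact threshold on the number of outputs. The weights and the law of the hidden variables are both unknown, and the law is nonparametric. The threshold is

$$n_r=\left\lceil \tfrac12\left(\tbinom{2r+3}{r}-r^2-r-1\right)\right\rceil .$$

Generically, with more than $n_r$ outputs, every model of width $r$ with the correct marginals has the correct covariance matrix. For bounded data, its joint law also approaches the true one as the number of outputs grows. With exactly $n_r$ outputs, finitely many covariance matrices remain possible, and with fewer there can be a continuum. For a generic tanh network with $D$ hidden parameters, $D+1$ marginals determine the joint law exactly within the architecture. If the loss sees disjoint blocks of $r^\alpha$ outputs, polynomially many blocks determine the covariance. Finally, a single spare hidden unit can destroy identification.

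## 1 Introduction

An implicit generative model produces a sample by passing noise $z$ through a neural network. When the last layer is linear, the output is

$$Y=b+WH\in\mathbb R^n, \tag{1}$$

where $H\in\mathbb R^r$ is the centered last hidden layer and $W$ has rows $w_1,\dots,w_n$.

Discriminator-free losses are easiest to design for $n=1$. The invariant statistical loss (ISL) of de Frutos et al. (2024a), for example, ranks each observation among $K$ model samples and penalizes non-uniform ranks. For $n>1$, that paper averages the loss over the coordinates. A follow-up (de Frutos et al., 2024b) gave up this approach because it ignores dependence. Yet Alet et al. (2025) trained a weather generator with a coordinatewise score and found that it captures joint structure.

Can a loss that sees only marginals force the dependence to be right? Some restriction on the model is needed. If $U$ is uniform on $(0,1)$, then $(F_1^{-1}(U),\dots,F_n^{-1}(U))$ has any prescribed marginal cdfs $F_i$. This generator uses one scalar noise variable, so low-dimensional noise is not a sufficient restriction.

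In this work we prove that a narrow last layer is sufficient. The $i$-th marginal of (1) is the projection of the law of $H$ on $w_i$. The Cramér–Wold theorem recovers a law from its projections when the directions are known, and then $r(r+1)/2$ generic directions determine the covariance. Here the directions must be recovered too. We show that the threshold becomes exactly $n_r$, which grows like $4^{r+1}/\sqrt{\pi r}$.

| Width $r$ | 2 | 3 | 4 | 5 | 6 | 10 |
|---|---|---|---|---|---|---|
| Known directions | 3 | 6 | 10 | 15 | 21 | 55 |
| Unknown directions, $n_r$ | 7 | 36 | 155 | 628 | 2481 | 571978 |

The mechanism is geometric. The moments of each marginal form a point on an $r$-dimensional variety that depends only on the law of $H$. Enough points determine the variety, and the variety determines the hidden space together with its linear structure.

We also show that identification is stable, so that a small marginal ISL gives a small covariance error. We then remove the exponential threshold in two settings, fixed architectures and blockwise losses.

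## 2 Preliminaries

This section defines the identification problem and translates it into polynomial equations.

### 2.1 Problem statement

A random variable (r.v.) in $\mathbb R^n$ has *width $r$* if it is supported on an affine subspace of dimension at most $r$. Throughout, $r\ge2$ and the data follow (1), with $H$ centered.

A *match* of $Y$ is any r.v. $Y'$ in $\mathbb R^n$ such that $Y_i'$ and $Y_i$ have the same law for every $i$. When the marginals have probability density functions (pdf's), the matches are exactly the models whose coordinatewise rank statistics are uniform for every $K$ (de Frutos et al., 2024a, Theorems 1 and 3). We ask whether every match of width $r$ has the same covariance matrix $\Sigma$ as $Y$, and how much more of the joint law it shares.

For a time series, the question can be posed conditionally on the past. Then $b$, $W$ and the law of $H$ may all depend on the history.

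### 2.2 Moment maps

Let $S$ be the ring of complex polynomials in $r$ variables. Its space $S_k$ of forms of degree $k$ has dimension $N_k=\binom{r+k-1}{r-1}$. Put $\mathcal P_k=S_2\oplus\dots\oplus S_k$. The *moment map* of order $k$ of $H$ is

$$m=(m_2,\dots,m_k)\in\mathcal P_k,\qquad m_j(w)=\mathbb E\,(w^\top H)^j ,$$

which we regard as a map $\mathbb C^r\to\mathbb C^{k-1}$. Let $\Omega_k$ be the interior of the set of real moment maps that arise from centered laws. It contains the moment map of every centered law with a pdf and $k$ finite moments.

A match can be written as $Y'=b+W'H'$, with $H'$ centered and having $k$ finite moments. Its moment map satisfies

$$m'(w_i')=m(w_i),\qquad i=1,\dots,n. \tag{2}$$

Define $\Psi_n(m,W)=(m(w_1),\dots,m(w_n))$. A change of hidden basis $g\in GL_r$ sends $(m,(w_i))$ to $(m\circ g^{-1},(gw_i))$. It changes neither $\Psi_n$ nor $\Sigma$, and the action is free when $W$ has rank $r$.

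*Generic* means outside a proper algebraic subset. The real points of such a subset are Lebesgue null. Evaluation $S_k\to\mathbb C^n$ at $n$ generic points is injective if $n\ge N_k$ and surjective if $n\le N_k$.

Finally, put

$$\Delta=\dim\mathcal P_{r+3}-r^2=\tbinom{2r+3}{r}-r^2-r-1,$$

so that $n_r=\lceil\Delta/2\rceil$. We will need

$$2N_{r+3}<\Delta\le 2N_{r+4}. \tag{3}$$

For $r=2,3$ this reads $12<14\le14$ and $56<71\le72$. For $r\ge4$ it follows from

$$\tbinom{2r+3}{r}=\left(2+\tfrac3r\right)N_{r+3}=\tfrac{r+4}{r}N_{r+4},\qquad \tfrac3rN_{r+3}\ge\tfrac3r\tbinom{2r+2}{3}>r^2+r+1 .$$

## 3 Identification from one-dimensional marginals

Section 3.1 shows that the image of a moment map determines the joint moments. Section 3.2 finds how many marginals determine that image. Section 3.3 proves that the count is sharp, even though a marginal law contains more than finitely many moments.

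### 3.1 Rigid moment maps

Call $m\in\mathcal P_k$ *rigid* if $m^{-1}(0)=\{0\}$ and $m$ is generically injective on $\mathbb C^r$. Some such condition is needed. If $H$ and $-H$ have the same law, then reflecting any one output about its mean gives a match of the same width.

**Lemma 1.** *Let $m\in\mathcal P_k$ be rigid. Then $X=m(\mathbb C^r)$ is an irreducible variety of dimension $r$, and there is a nonzero form $f$ with the following property.*

*Let $m'$ be a tuple of forms of degrees $2,\dots,k$ in $r'$ variables, with $m'(\mathbb C^{r'})\subseteq X$. If (2) holds and $f(w_i)\ne0$ for all $i$, then*

$$m'\Big(\sum_i a_iw_i'\Big)=m\Big(\sum_i a_iw_i\Big)\qquad\text{for all }a\in\mathbb C^n. \tag{4}$$

*When $r'=r$, the inclusion $m'(\mathbb C^r)\subseteq X$ holds whenever the Zariski closure of $m'(\mathbb C^r)$ contains $X$.*

Equation (4) says that $Y$ and $Y'$ have the same joint moments up to order $k$.

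*Proof.* Let $R=\mathbb C[m_2,\dots,m_k]$. Since the forms $m_j$ have no common nonzero root, $S$ is a finite $R$-module. Hence $X$ is closed, irreducible and of dimension $r$.

Generic injectivity implies that $R$ and $S$ have the same fraction field. So some nonzero form $f\in R$ satisfies $fS\subseteq R$. Write

$$f(w)=F(m(w)),\qquad f(w)\,w=G(m(w)),$$

where $F$ and the entries of $G$ are weighted homogeneous polynomials of degrees $\deg f$ and $\deg f+1$.

Define $\Phi=G(m')/F(m')$. The denominator does not vanish at the points $w_i'$, and $\Phi(w_i')=w_i$. Every value of $m'$ is a value of $m$, so $m\circ\Phi=m'$ wherever $\Phi$ is defined.

Each coordinate function on $\mathbb C^r$ satisfies a monic equation with coefficients in $R$. Substituting $\Phi$ shows that each entry of $\Phi$ satisfies a monic equation with polynomial coefficients. Polynomial rings are integrally closed, so $\Phi$ is polynomial. It is homogeneous of degree one, hence linear, and (4) follows.

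For the last assertion, the closure of $m'(\mathbb C^r)$ is irreducible and has dimension at most $r$. If it contains $X$, it equals $X$. ∎

**Lemma 2.** *A generic $m\in\mathcal P_{r+3}$ is rigid. Its Jacobian $J(w)$, an $(r+2)\times r$ matrix, has rank $r$ on $\mathbb C^r\setminus\{0\}$ outside a subset of codimension at least three.*

The proof is a dimension count and is given in the Appendix.

### 3.2 The number of marginals

A marginal supplies $r+2$ central moments of orders $2,\dots,r+3$ and introduces $r$ unknown weights. It can therefore impose at most two conditions on the $\Delta$ essential parameters of $m$. The next lemma shows that these conditions are as independent as possible.

**Lemma 3.** *Let $k=r+3$ and $n\ge n_r$. At a generic $(m,W)$, the kernel of $d\Psi_n$ is the tangent space of the $GL_r$-orbit.*

*Proof.* Fix a generic $m$. Let $S(j)$ denote $S$ with its grading shifted so that its part of degree zero is $S_j$. The Jacobian defines an exact sequence of graded modules

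$$0\longrightarrow S(1)^r\xrightarrow{\ J\ }\bigoplus_{j=2}^{r+3}S(j)\longrightarrow M\longrightarrow0 .$$

The module $M$ has rank two. Its part $M_0$ of degree zero is $\mathcal P_{r+3}$ modulo the tuples $J(w)Bw$, where $B$ is an $r\times r$ matrix. Thus $\dim M_0=\Delta$. At a generic point $w$, an element of $M_0$ takes a value in the plane $\mathbb C^{r+2}/\operatorname{im}J(w)$.

A vector $(u,v_1,\dots,v_n)$ lies in $\ker d\Psi_n$ when $u(w_i)+J(w_i)v_i=0$ for all $i$. It therefore suffices to prove that no nonzero element of $M_0$ vanishes at $n_r$ generic points. Indeed, we then get $u=J(w)Bw$ and $v_i=-Bw_i$.

*Step 1. The module $M$ is torsion-free. Moreover, if a subspace $E\subseteq M_0$ spans a line $\Lambda$ over the field $\mathbb C(w)$, then $2\dim E\le\Delta$.*

Suppose first that $r\ge3$. By Lemma 2, $M$ is free at every prime of height at most two. Its projective dimension is at most one, so by the Auslander–Buchsbaum formula it has depth at least two at every other prime. These properties imply that $M$ is reflexive (Bruns and Herzog, 1998, Proposition 1.4.1), and in particular torsion-free.

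The graded submodule $M\cap\Lambda$ is also reflexive, because its double dual lies in $M^{**}\cap\Lambda=M\cap\Lambda$. A reflexive module of rank one over a factorial ring is free (Hartshorne, 1980, Proposition 1.9). Hence $M\cap\Lambda\cong S(a)$ for some integer $a$. Since $M$ vanishes in degrees below $-(r+3)$, we have $a\le r+3$. So $\dim E\le N_{r+3}$, and (3) applies.

Now let $r=2$, so that $\Delta=14$. Then $M$ is free away from the origin and has depth at least one there, so it is torsion-free. It defines a vector bundle on $\mathbb P^1$ of degree $2+3+4+5-2=12$. If $\dim E\ge8$, this bundle has a line subbundle of degree at least $7$, and hence a nonzero map to $\mathcal O(5)$. Such a map is a nontrivial relation

$$\sum_{j=2}^5c_j\nabla m_j=0,\qquad c_j\in S_{5-j}.$$

Having no such relation is an open condition, so one example suffices. Take $m=(xy,\ x^3+y^3,\ x^4,\ y^5)$. Pairing the relation with $(x,-y)$ gives $3c_3(x^3-y^3)+4c_4x^4-5c_5y^5=0$. Comparing coefficients yields $c_3=c_4=c_5=0$, and then $c_2=0$.

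*Step 2. Adding the points one at a time.*

Let $U_j\subseteq M_0$ consist of the elements that vanish at $j$ generic points. The drop $\dim U_j-\dim U_{j+1}$ equals the dimension of the span of $U_j$ over $\mathbb C(w)$. Since $M$ is torsion-free, the drop is zero only if $U_j=0$.

Let $j$ be the first index at which the drop is less than two, so that $\dim U_j=\Delta-2j$. If $\dim U_j\le1$, then $U_{n_r}=0$ and we are done.

Suppose instead that $\dim U_j\ge2$. Then $U_j$ spans a line $\Lambda$ over $\mathbb C(w)$, and $U_{j+1}\neq0$. Given $j+1$ generic points, $U_{j+1}$ is contained in the space $U_j$ attached to any $j$ of them. Hence replacing one generic point by another does not change $\Lambda$. After $j$ replacements, we see that one and the same line $\Lambda$ occurs for all generic $j$-tuples.

Put $E=M_0\cap\Lambda$. For a generic $j$-tuple, $U_j$ is the subspace of $E$ that vanishes at the $j$ points. Each generic point lowers the dimension of a nonzero subspace of $E$ by exactly one. Therefore

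$$2\dim E=2j+2\dim U_j=\Delta+\dim U_j>\Delta ,$$

which contradicts Step 1. ∎

**Theorem 1.** *For almost every $(m,W)\in\Omega_{r+3}\times\mathbb R^{n\times r}$, the following holds for every $H$ with moment map $m$.*

*(a) If $n=n_r$, the matches of width $r$ have only finitely many covariance matrices.*

*(b) If $n>n_r$, every match of width $r$ has covariance $\Sigma$. It has the form $Y'=b+WH'$, and it shares all joint moments of $Y$ up to any order $k$ such that $N_k\le n$ and $\mathbb E|H|^k<\infty$.*

*(c) If $n>n_r$ and $H$ is bounded, the 1-Wasserstein distance between the laws of $H$ and $H'$ is at most $Cn^{-1/(r-1)}$. The constant depends only on the support of $H$ and on $w_1,\dots,w_r$.*

No genericity is required of the match.

*Proof.* By Lemma 3 and the theorem on the dimension of fibers, the fiber of $\Psi_{n_r}$ through a generic $(m,W)$ has pure dimension $r^2$.

Every $(m',W')$ in this fiber has $\operatorname{rank}W'=r$. Otherwise a nonzero linear form $\ell$ would vanish on all rows of $W'$. Adding elements of $\ell S_{j-1}$ to $m_j'$ would then give a subset of the fiber of dimension $\sum_{j=2}^{r+3}N_{j-1}\ge r(r+2)$.

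Every orbit in the fiber thus has dimension $r^2$, so there are finitely many orbits. This proves (a).

For (b), apply this to the first $n_r$ rows. They leave finitely many candidates $m'$ up to a change of basis. Consider a candidate for which the closure of $m'(\mathbb C^r)$ does not contain $X=m(\mathbb C^r)$. It can satisfy (2) at $i=n_r+1$ only if $w_{n_r+1}$ lies in a proper algebraic subset. Almost every $w_{n_r+1}$ therefore eliminates all such candidates.

By Lemmas 1 and 2, the remaining candidates satisfy (4) for almost every $W$. In particular, $Y'$ has the mean and covariance of $Y$, so it lies in $b+\operatorname{range}W$ and can be written as $b+WH'$. The moment forms of degree $j\le k$ of $H$ and $H'$ agree at $w_1,\dots,w_n$. Since $N_j\le n$, they coincide.

For (c), $H$ and $H'$ have the same projections on $w_1,\dots,w_r$, so they lie in a common parallelepiped. By Jackson's theorem, every 1-Lipschitz function on it is uniformly within $C/k$ of a polynomial of degree at most $k$. Take the largest $k$ with $N_k\le n$. Then $n<N_{k+1}\le(k+2)^{r-1}$, and Kantorovich duality gives the bound. ∎

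### 3.3 A converse theorem

Below the threshold, the equations (2) of order $r+3$ have many solutions. We now turn these solutions into probability laws whose marginals agree exactly.

**Theorem 2.** *Let $2\le n<n_r$. For almost every $(m,W)\in\Omega_{r+3}\times\mathbb R^{n\times r}$, there is an $H$ with moment map $m$ and a positive smooth pdf such that $\operatorname{Cov}(Y_1',Y_2')$ takes every value in a neighborhood of $\Sigma_{12}$ as $Y'$ ranges over the matches of width $r$.*

*Proof.* By appending generic rows and deleting them at the end, we may assume $n=n_r-1$. Then $2n<\Delta$, and (3) gives $N_{r+3}\le n\le N_{r+4}$.

*Step 1. A curve of solutions of (2).* We have $\dim\ker d\Psi_n\ge r^2+\Delta-2n>r^2$. Fix the hidden basis by requiring $w_1,\dots,w_r$ to be the standard basis. The kernel restricted to this slice is nonzero.

On the slice, the upper left $r\times r$ block of $\Sigma$ is the matrix of $m_2$, and the first $r$ columns of $\Sigma$ then determine $W$. A kernel vector annihilated by $d\Sigma$ therefore leaves $W$ fixed. Its remaining components are forms of degree at most $r+3$ that vanish at all the $w_i$, so they are zero.

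Hence some $d\Sigma_{ij}$ is nonzero on the kernel. We have $i\ne j$, because the variances are coordinates of $\Psi_n$. By symmetry among generic rows, we may take $(i,j)=(1,2)$.

Near a generic real point, $\Psi_n$ has constant rank. So its real fiber contains a smooth curve $(m^\tau,W^\tau)$ through $(m,W)$ along which $\Sigma_{12}$ has nonzero derivative. Changing the hidden basis along the curve, we may assume $m_2^\tau(w)=|w|^2$ for all $\tau$. In particular, $|w_i^\tau|=|w_i|$.

*Step 2. A law with the given moments.* Let $\varphi$ be the standard Gaussian pdf on $\mathbb R^r$. Let $\mathcal C$ be the convex cone of moment vectors, of orders $0$ to $r+3$, of the functions $\varphi P$ with $P$ a nonnegative polynomial.

A linear functional that is nonnegative on $\mathcal C$ is a polynomial $g$ with $\int gQ^2\varphi\ge0$ for every polynomial $Q$. Polynomials are dense in $L^2((1+|g|)\varphi)$, so $g\ge0$. By separation, $\overline{\mathcal C}$ contains the moment vector of every measure.

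Since $m\in\Omega_{r+3}$, and mass and mean can be varied freely, the vector $(1,0,m)$ is interior to $\overline{\mathcal C}$. By convexity it is interior to a simplex with vertices in $\mathcal C$. Choose an even $d\ge r+4$ that exceeds the degrees of the polynomials at these vertices. Subtracting a small multiple of the moments of $(1+|x|^d)\varphi$ leaves us inside the simplex.

We obtain a polynomial $P$ of degree $d$, with $P\ge c(1+|x|^d)$ for some $c>0$, such that $\varphi P$ is a centered pdf with moment map $m$. Let $H$ have this pdf, and let $m_j$ denote its moment forms of all orders.

*Step 3. Deforming the law.* For $r+4\le j\le d$, evaluation $S_j\to\mathbb C^n$ at the rows of $W^\tau$ is surjective for small $\tau$. We can therefore choose real forms $m_j^\tau$, continuous in $\tau$, with

$$m_j^0=m_j,\qquad m_j^\tau(w_i^\tau)=m_j(w_i)\quad\text{for all }i.$$

There is a unique polynomial $P^\tau$ of degree at most $d$ such that $\varphi P^\tau$ has mass one, mean zero and moment forms $m_2^\tau,\dots,m_d^\tau$. Its coefficients are continuous in $\tau$ and $P^0=P$. Hence $P^\tau>0$ for small $\tau$.

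Let $H^\tau$ have pdf $\varphi P^\tau$. The pdf of $(w_i^\tau)^\top H^\tau$ is the $\mathcal N(0,|w_i|^2)$ pdf times a polynomial of degree at most $d$. Such a pdf is determined by its moments up to order $d$, and these do not depend on $\tau$. Thus $b+W^\tau H^\tau$ is a match for every small $\tau$. ∎

## 4 The invariant statistical loss on marginals

A trained generator matches the marginals only approximately, and it may be wider than the data. We consider these two issues in turn.

### 4.1 Approximate matches

Let $\operatorname{KSD}$ denote the Kolmogorov–Smirnov distance. Let $\mathbb Q_{K,i}$ be the law of the number of samples, among $K$ independent copies of $Y_i'$, that fall below an independent observation $Y_i$. The population ISL of coordinate $i$, in the $\ell_1$ norm, is

$$\mathcal L_{K,i}=\sum_{a=0}^K\Big|\mathbb Q_{K,i}(a)-\frac1{K+1}\Big| .$$

**Theorem 3.** *Let $n>n_r$. For almost every $(m,W)$ as in Theorem 1, and every $H$ with moment map $m$ such that $Y\in[-A,A]^n$, there is a constant $C$ with the following property. Every r.v. $Y'$ of width $r$ in $[-A,A]^n$ has a covariance $\Sigma'$ that satisfies*

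$$\|\Sigma'-\Sigma\|\le C\max_i\operatorname{KSD}(Y_i,Y_i').$$

*If the marginals of $Y'$ are continuous and $K\ge2$, then also*

$$\|\Sigma'-\Sigma\|\le C\Big(\max_i\mathcal L_{K,i}+3\sqrt{\log K/K}\Big).$$

The proof is in the Appendix. As a consequence, suppose that we have $N$ independent samples of each coordinate and that no two coordinates are ever observed together. Among such models, choose one that minimizes the largest KSD to the empirical marginals, to within $N^{-1/2}$. By the Dvoretzky–Kiefer–Wolfowitz inequality, it estimates the whole covariance matrix with error $O_P(N^{-1/2})$.

### 4.2 Wider generators

The assumption on the width cannot simply be dropped. However, a wider generator can get the covariance wrong only by placing its output weights on a hypersurface of bounded degree.

**Proposition 1.**

*(a) Let $m\in\Omega_k$, and let $w_1,w_2$ be linearly independent. Whatever the value of $n$, some $H$ with moment map $m$ admits a match of width $r+1$ with a different covariance.*

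*(b) Let $H$ have a rigid moment map $m$. There is an integer $e$, depending only on $m$, such that the following holds for almost every $W$. If $b+W'H'$ is a match of any width, and no nonzero form of degree at most $e$ vanishes on all rows of $W'$, then its covariance is $\Sigma$.*

*Proof.* (a) Subtract $\sigma^2I$ from the covariance and keep the higher cumulants unchanged. For small $\sigma>0$, the result is still in the open set $\Omega_k$, so it is the moment map of some $H_0$. Take $H=H_0+\sigma G$, with $G$ an independent standard Gaussian vector. If $G_0$ is an independent standard Gaussian scalar, then

$$Y_i'=b_i+w_i^\top H_0+\sigma|w_i|G_0$$

is a match of width $r+1$. It has $\Sigma_{12}'-\Sigma_{12}=\sigma^2(|w_1||w_2|-w_1^\top w_2)>0$.

(b) The variety $X$ is cut out by finitely many weighted homogeneous polynomials. Let $e$ bound their weighted degrees. Composing any of them with $m'$ gives a form of degree at most $e$, which vanishes on all rows of $W'$ by (2). That form is zero by assumption. So the image of $m'$ lies in $X$, and Lemma 1 applies. ∎

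## 5 Identification with polynomially many outputs

The threshold $n_r$ is exponential because the hidden law is unrestricted and each marginal is one-dimensional. Changing either feature gives a polynomial bound. Both proofs are in the Appendix.

### 5.1 Generators with a fixed architecture

Call $H$ *rigid* if its moment map of some order is rigid. Its moment maps of all higher orders are then rigid as well.

**Theorem 4.** *Let $H_\theta$, $\theta\in\mathbb R^D$, be centered r.v.'s in $\mathbb R^r$ whose moments are all finite and locally Lipschitz in $\theta$.*

*(a) Let $H$ be bounded and rigid, and let $n>D$. For almost every $W$, every match of the form $b'+W'H_\theta$ has exactly the same joint law as $Y$.*

*(b) Let $H_\theta$ be the centered last hidden layer of a tanh multilayer perceptron of any depth, with hidden weights and biases $\theta$, driven by uniform noise on a cube of any dimension. Then $H_\theta$ is rigid for almost every $\theta$.*

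For example, a tanh generator with scalar noise and one hidden layer of $r$ units has $D=2r$. If it is generic and has at least $2r+1$ outputs, then any network of the same architecture with the same marginals has the same joint law.

### 5.2 Losses on disjoint blocks

Suppose now that the outputs form $n$ disjoint blocks

$$Y_i=b_i+A_i^\top H\in\mathbb R^s,\qquad A_i\in\mathbb R^{r\times s},\quad 1\le s<r.$$

The loss sees the law of each block and nothing that connects two blocks.

**Theorem 5.** *Let $k$ be the least integer with $\binom{s+k}{k}-s-1\ge s(r+s^2)$, and let $n\ge\binom{r+k+3}{r}$. For almost every $m\in\Omega_{k+2}$ and almost every $(A_1,\dots,A_n)$, every r.v. of width $r$ with the same block laws as $Y$ has the same full covariance matrix.*

For pairs of outputs, $k=O(\sqrt r)$, so $e^{O(\sqrt r\log r)}$ blocks suffice. If $s\ge r^\alpha$ for a fixed $\alpha>0$, then $k$ is bounded. In that case polynomially many blocks suffice, and only moments of bounded order are used.

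## 6 Related Work

Reconstruction from projections in *known* directions starts with Cramér and Wold (1936). Finite versions exist for moments (Bodmann et al., 2016), for mixtures (Fraiman et al., 2024) and for low-rank measures, in the sense of sums of few product measures (Vandermeulen, 2026). Once $W$ is identified, the remaining steps of Theorem 1 are of this standard kind.

The closest earlier work concerns tomography with unknown angles. Goncharov (1988) and Basu and Bresler (2000) studied planar objects projected on unknown unit vectors, and showed that finitely many projections generically determine the angles. The use of the moment equations (2) comes from that literature. Panaretos (2009) identifies an object up to orthogonal maps from the law of its uniformly rotated projections. Our weights have unknown lengths and no prescribed distribution, and we obtain the exact threshold in every dimension. In electron microscopy, orientations are recovered from the lines that different projection planes have in common (van Heel, 1987). Theorem 5 needs no such overlap, since two generic blocks share no direction when $2s\le r$.

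Yao et al. (2021) recover a low-rank matrix after its columns have been permuted separately. This relies on all coordinates coming from the same finite set of samples, whereas we are given only their laws. Sturma et al. (2023) recover a joint law from unpaired domains, using independent non-Gaussian sources that can be unmixed within each domain. We assume no independence, and none of our blocks determines $H$.

Several proof ideas have precedents. The exchange of generic points in Step 2 of Lemma 3 is the stationarity argument for secant varieties (Ådlandsvik, 1987; Blomenhofer and Casarotti, 2023). Passing from finite ambiguity to uniqueness with one more generic measurement is a standard device. The dimension count in Theorem 4(a) follows Sontag (2002) and Amir et al. (2023).

## 7 Conclusion and Future Work

Marginal losses can identify dependence. For a generic model of width $r$, the transition from a continuum of possible covariances to a unique one occurs at $n_r$ outputs. Polynomially many outputs suffice for fixed architectures and for blocks of size $r^\alpha$. Proposition 1 shows that the narrow last layer is what makes this possible.

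These results concern the minimizers of a loss. They do not show that gradient descent finds them, and the constant in Theorem 3 is not quantified and may be very large. They also do not by themselves explain the success of wide weather models. Open problems include the exact threshold for blocks, an efficient reconstruction algorithm, and whether training keeps a wide generator away from the hypersurfaces of Proposition 1.

# Appendix

## A Missing proofs

### A.1 Proof of Lemma 2

For each property, we count the conditions that a fixed point imposes on $m$ and then take a generic fiber over $m$.

For fixed $w\ne0$, the equation $m(w)=0$ imposes $r+2$ independent linear conditions. The directions $w$ form a space of dimension $r-1$. So a generic $m$ has no nonzero root.

For linearly independent $w,w'$, the equation $m(w)=m(w')$ also imposes $r+2$ independent conditions. For generic $m$, such pairs therefore form a set of dimension at most $2r-(r+2)<r$, and a generic $w$ belongs to none of them. If $m(\lambda w)=m(w)$ and $m_2(w)m_3(w)\ne0$, then $\lambda^2=\lambda^3=1$, so $\lambda=1$. Hence $m$ is generically injective.

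For fixed $w\ne0$, the linear map $m\mapsto J(w)$ is onto the space of $(r+2)\times r$ matrices. The matrices of rank less than $r$ have codimension three in that space. This gives the last claim. ∎

### A.2 Proof of Theorem 3

Suppose that the first inequality fails for every $C$. Then there are models $Y^{(j)}$, with largest marginal KSD $\kappa_j$, such that $\|\Sigma^{(j)}-\Sigma\|>j\kappa_j$. The covariances are bounded, so $\kappa_j\to0$.

Pass to a weakly convergent subsequence. The limit is a match, and its covariance has rank at most $r$. By Theorem 1(b) and (3), it shares the joint moments of $Y$ up to order $r+3$.

Use the first $r$ centered coordinates as the hidden variable, both for $Y$ and for $Y^{(j)}$. This is possible for large $j$, because their covariance is then nonsingular. In these coordinates, $(m^{(j)},W^{(j)})\to(m,W)$ within the slice where $w_1,\dots,w_r$ is the standard basis.

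By Lemma 3, $d\Psi_n$ is injective on this slice at $(m,W)$. The covariance is a smooth function on the slice, so for large $j$,

$$\|\Sigma^{(j)}-\Sigma\|\le C_1\big\|\Psi_n(m^{(j)},W^{(j)})-\Psi_n(m,W)\big\|\le C_2\kappa_j .$$

The last step holds because central moments on $[-A,A]$ are Lipschitz with respect to the KSD. This is a contradiction.

For the second inequality, fix $i$. Let $F$ and $\tilde F$ be the cdfs of $Y_i$ and $Y_i'$, and put $U=\tilde F(Y_i)$. Given $U$, the rank $A_K$ is binomial with parameters $K$ and $U$. Hoeffding's inequality gives, for $u\in[0,1]$ and $\eta>0$,

$$\mathbb P(U\le u)\le\mathbb P\Big(\frac{A_K}{K}\le u+\eta\Big)+e^{-2K\eta^2}\le u+\eta+\frac1{K+1}+\mathcal L_{K,i}+e^{-2K\eta^2}.$$

The symmetric argument bounds $\mathbb P(U<u)$ from below with the same error. Moreover,

$$\mathbb P(U<\tilde F(y))\le F(y)\le\mathbb P(U\le\tilde F(y)).$$

Taking $\eta=\sqrt{\log K/K}$ gives $\operatorname{KSD}(Y_i,Y_i')\le\mathcal L_{K,i}+3\eta$. ∎

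### A.3 Proof of Theorem 4

**(a)** Fix an order $k$ at which the moment map $m$ of $H$ is rigid. For real $m'\in\mathcal P_k$, let

$$Z_{m'}=\{w\in\mathbb R^r:\ m(w)\in m'(\mathbb R^r)\}.$$

These sets form a semialgebraic family. A match with moment map $m'$ requires $w_i\in Z_{m'}$ for all $i$.

If $\dim Z_{m'}=r$, then $Z_{m'}$ is Zariski dense, so the closure of $m'(\mathbb C^r)$ contains $X$. Lemma 1 then gives equality of the joint moments up to order $k$, provided that $f(w_i)\ne0$ for all $i$.

To exclude the other candidates, consider the semialgebraic set

$$\mathcal Z=\{(m',W):\ \dim Z_{m'}<r,\ \ w_1,\dots,w_n\in Z_{m'}\}.$$

By $C^1$ cell decomposition (van den Dries, 1998, Chapter 7), $\mathcal Z$ is a finite union of images of $C^1$ maps $(m',t)\mapsto(m',\psi(m',t))$. Here $m'$ ranges over a $C^1$ cell and $t\in(0,1)^e$, with $e\le n(r-1)$.

The moment maps of the $H_\theta$ form a set of Hausdorff dimension at most $D$. The matrices $W$ paired with them in $\mathcal Z$ therefore form a set of Hausdorff dimension at most

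$$D+n(r-1)<nr .$$

This set is null.

Taking a countable union over $k$, we find that for almost every $W$ every match in the family shares all joint moments of $Y$. Both r.v.'s are bounded, so their laws agree.

**(b)** Set $k=2r+1$. First consider a centered law with $r+1$ affinely independent atoms $h_j$ and distinct positive weights $p_j$. Put $x_j=w^\top h_j$, so that $m_l(w)=\sum_jp_jx_j^l$.

A signed measure on $\mathbb C$ with at most $2r+2$ atoms is zero if its moments of orders $0,\dots,2r+1$ vanish. Hence $m(w)$ determines $\sum_jp_j\delta_{x_j}$. In particular, $m^{-1}(0)=\{0\}$.

Choose $w_0$ for which the $x_j$ are distinct. Since the $p_j$ are distinct too, the fiber through $w_0$ is $\{w_0\}$. The Jacobian is injective at $w_0$, because a kernel vector would give $\sum_jp_jx_j^{l-1}\dot x_j=0$ for $l=1,\dots,r+1$, which is a nonsingular Vandermonde system.

All maps near $m$ are rigid. To see this, note that having no nonzero root is an open condition. Suppose that $m^{(j)}\to m$, $u_j\to w_0$, $v_j\ne u_j$ and $m^{(j)}(u_j)=m^{(j)}(v_j)$. Homogeneity and $m^{-1}(0)=\{0\}$ keep $v_j$ bounded, so $v_j\to w_0$. This contradicts the injectivity of the Jacobian. Thus every map near $m$ has singleton fibers on a neighborhood of $w_0$, and is generically injective.

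Now choose the earlier layers of the network so that one unit computes a strictly increasing function $u$ of the first noise coordinate. With a single hidden layer, let $u$ be that coordinate. Let the last hidden layer compute $\tanh(\lambda(u-t_j))$ for thresholds $t_1<\dots<t_r$. For suitable thresholds, its centered law converges as $\lambda\to\infty$ to a law of the kind just studied. So $H_\theta$ is rigid on a nonempty open set of parameters.

The noise is bounded, so $\theta\mapsto m_\theta$ is real analytic. The Zariski closure $V$ of its image is therefore irreducible, and the image of any nonempty open set is Zariski dense in $V$. Rigidity is a constructible condition that holds on a dense subset of $V$. Hence it holds on $V\setminus\{g=0\}$ for some polynomial $g$ that is not identically zero on $V$. The zeros of the nonzero analytic function $\theta\mapsto g(m_\theta)$ form a null set. ∎

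### A.4 Proof of Theorem 5

Let $R_j$ be the space of forms of degree $j$ in $x\in\mathbb C^s$, and put

$$c=\sum_{j=2}^k\dim R_j\ge s(r+s^2).$$

For $m\in\mathcal P_k$, the block with weights $A$ reveals $m\circ A$. The derivative with respect to $A$ is

$$J_A(B)=\big(\nabla m_j(Ax)^\top Bx\big)_{j=2}^k .$$

*Step 1. For generic $m$, the map $J_A$ is injective outside a set of $A$ of codimension at least two.*

The matrices $A$ of rank less than $s$ have codimension $r-s+1\ge2$. It therefore suffices to fix $A$ of rank $s$ and show that the set of $m$ for which $J_A$ has a kernel has codimension at least two. Choose coordinates with $Ax=(x,0)$, and write $Bx=(B_1x,B_2x)$.

Suppose that $B_2$ has rank $\rho\ge1$. As $m_j$ varies, $\nabla m_j(Ax)^\top Bx$ covers the degree-$j$ part of an ideal generated by $\rho$ independent linear forms. By symmetry, at least a fraction $\rho/s$ of the monomials of degree $j$ involve one of $\rho$ given variables. So $J_A(B)=0$ imposes at least $\rho c/s\ge\rho(r+s^2)$ linear conditions on $m$. Up to scale, these $B$ form a set of dimension $s^2+\rho(r-\rho)-1$. The difference is at least $\rho^2+1\ge2$.

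Suppose instead that $B_2=0$ and $B_1\ne0$. The number of conditions is the rank of the derivation $(B_1x)^\top\nabla$ on $\bigoplus_jR_j$. If $B_1$ is scalar, this rank is $c$. Otherwise, suitable rescaled conjugates of the derivation converge to $x_2\partial_1$, whose image in $R_j$ is $x_2R_{j-1}$. By semicontinuity, the rank is at least $c/s\ge r+s^2$. Up to scale, the matrices $B_1$ form a set of dimension $s^2-1$, so the difference is again at least two.

*Step 2. Finitely many candidates.*

Let $u\in\mathcal P_k$ satisfy $u\circ A\in\operatorname{im}J_A$ for generic $A$, and write $u\circ A=J_A(B(A))$. By Step 1, the rational map $B$ is regular outside codimension two, so it is polynomial.

Uniqueness gives $B(Ag)=B(A)g$ for every $g\in GL_s$. Taking $g$ scalar shows that $B$ is linear. By Schur's lemma, $B(A)=B_0A$ for a fixed $r\times r$ matrix $B_0$. Thus $u$ is an infinitesimal change of hidden basis.

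It follows that each new generic block strictly reduces the space of admissible $u$, until only changes of basis remain. Since $n\ge\dim\mathcal P_k$, the generic fiber of $(m,(A_i))\mapsto(m\circ A_i)_i$ has dimension $r^2$.

Any competing model of width $r$ can be written with a stacked weight matrix of rank $r$, if we allow its hidden law to be degenerate. Such points of the fiber form finitely many orbits. Hence there are finitely many candidate column spaces, and their list depends only on $m_2,\dots,m_k$ and the $A_i$.

*Step 3. Uniqueness.*

Map $S$ to the product algebra $\mathcal A=\prod_{i=1}^n\mathbb C[x]$ by $g\mapsto(g\circ A_i)_i$. The image $L$ of $S_1$ is the true column space. The image of $S_j$ is $L^j$, the span of the $j$-fold products of elements of $L$. Since $n\ge N_{k+3}$, the map is injective on $S_j$ for $j\le k+3$.

Let $L'$ be a candidate. A competing model with column space $L'$ requires the image of $m_j$ to lie in $(L')^j$ for $j=k+1,k+2$. These are linear conditions on $m_{k+1}$ and $m_{k+2}$, which played no role in Step 2. For almost every choice of these two forms, only candidates with $L^j\subseteq(L')^j$ survive. Since $\dim(L')^j\le N_j=\dim L^j$, both inclusions are equalities. Therefore

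$$L'L^{k+1}=(L')^{k+2}=L^{k+2}.$$

Take $v\in L'$, and suppose that $vL^j\subseteq L^{j+1}$ for some $1\le j\le k+1$. Let $\ell_1,\ell_2$ be two coordinate functions on $\mathbb C^r$, and let $g\in S_{j-1}$. In $\mathcal A$ we can write

$$v\ell_1g=f_1,\qquad v\ell_2g=f_2,\qquad f_1,f_2\in S_{j+1}.$$

Then $\ell_2f_1=\ell_1f_2$ in $\mathcal A$. This identity has degree $j+2\le k+3$, so it also holds in $S$. Hence $f_1=\ell_1h$ for some $h\in S_j$. For generic blocks, $\ell_1$ is nonzero in every factor of $\mathcal A$ and can be cancelled. So $vg=h$, which shows that $vL^{j-1}\subseteq L^j$.

Descending from $j=k+1$ to $j=1$ gives $v\in L$. Thus $L'=L$, and the competing model can be written with the true weights $A_i$. Its quadratic moment form agrees with $m_2$ on every block, so it equals $m_2$ by injectivity. The two covariance matrices coincide. ∎
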